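# On the Sample Complexity of Identifying Random Sparse Plurality Games from Their Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Different graphical games can have the same pure-strategy Nash equilibria (PSNE), so work on learning games from joint actions has aimed at the PSNE set rather than the game. We show that in a natural class of sparse games, the game itself can almost always be recovered. The class consists of *plurality games*: polymatrix games with $n$ players, a fixed number $s$ of actions, $k$ parents per player, and permutation matrices as pairwise payoffs. For $s=2$, these are the linear influence games with weights $\pm1$ and zero thresholds.

Let $k$ be at least a large constant, at most a small power of $n$, and even if $s=2$. For all but a vanishing fraction of these games, $O(k\log n)$ uniformly drawn equilibria suffice to recover every arc, its direction and its payoff matrix, in time $O(kn^2\log n)$. The guarantee tolerates global and local noise of unknown constant rates. It extends to $\varepsilon$-equilibria with $\varepsilon$ at most a small multiple of $\sqrt k$. Every method needs $\Omega(k\log n)$ samples, even for the PSNE set alone. For $s=2$ and odd $k$, no number of exact equilibria suffices to recover a random game.

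## 1 Introduction

A graphical game [15] describes a population in which each agent responds to a few others. Its graph records who influences whom, and its equilibria are the outcomes that no agent wishes to leave. An observer usually sees the outcomes and wants to know the graph.

**Algorithmic Game Theory and Applications.** Irfan and Ortiz [14] use influence games to find the most influential members of a population and to reason about interventions. Predicting the effect of an intervention requires the best responses of the players away from equilibrium. Two games with the same equilibria can give different predictions.

**Learning Graphical Games.** Honorio and Ortiz [13] introduced the problem of learning a graphical game from noisy, uniformly selected equilibria. They observed that the game is not identifiable in general. Honorio [12] therefore took the PSNE set as the target and studied maximum likelihood for polymatrix games with general discrete actions. That paper leaves efficient methods, local noise and approximate equilibria to future work. Later efficient methods [10, 11] also target the equilibrium set.

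**Contributions.** We ask whether non-identifiability is typical, and answer this for sparse plurality games. Fix $s\ge2$ and let $k_0\le k\le n^\gamma$, where $k_0$ and $\gamma>0$ depend only on $s$. For exact equilibria, assume that $k$ is even if $s=2$.

- Theorem 7 shows that, for a $1-O(n^{-1/5})$ fraction of the games, $O(k\log n)$ samples determine the whole game at constant noise rates. The estimator uses only pairwise statistics and does not search over parent sets.
- Theorem 9 shows that $\Omega(k\log n)$ samples are necessary. The sample complexity is thus $\Theta(k\log n)$, both for the game and for its PSNE set.
- Theorem 10 shows that the parity condition is necessary for recovering the game.

**Discussion.** The sufficient sample size stated in [12] for sparse games is $O(kn\log^2n)$ times a factor that is at least quadratic in the number of equilibria. Our games typically have more than $e^{n^{0.99}}$ equilibria. The lower bound in [12] uses an exponentially small signal level, so it does not conflict with our result.

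Ghoshal and Honorio [10] give bounds of $O(k^2\log n)$ and $\Omega(k\log n)$ for PSNE recovery in linear influence games. Their upper bound assumes that every equilibrium is strict, which fails for almost all of our games. For polymatrix games, [11] gives $O(s^4k^4\log(nk))$ samples, with exact PSNE recovery under a separation condition. Both papers allow real weights and more general data distributions, and their constants depend on population Hessians. Our result is average-case and concerns unit weights. In return, it recovers the game and has optimal order in both $k$ and $n$.

Recovering a spin glass from its local optima was studied by simulations and analytical approximations in [16]. Feng et al. [9] learn CNF formulas from uniform solutions by local lemma techniques, which use the rarity of violated constraints. Here a uniform joint action violates each constraint with probability about $1-1/s$.

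Our proof uses several known ideas. Ties create many equilibria in unstructured random games [3]. We use the second moment method as in [1], and we control the number of solutions by inserting random constraints, as is done for perceptrons [18]. The passage from overlap concentration to local independence is the cavity method; see [4, 7, 8]. Those results describe most neighborhoods of a random instance, whereas exact recovery must handle all of them. Our main technical step (Lemmas 3 and 4) shows that around *every* pair of players, independence fails on only a bounded number of variables. Thresholding correlations is classical [5], and our orientation test aggregates the collider test of [19].

## 2 Graphical Games

Let $V=\{1,\dots,n\}$ be the players, each with actions $[s]=\{1,\dots,s\}$. In a *plurality game* $\mathcal G$, player $i$ has a set $\mathcal N(i)\subseteq V\setminus\{i\}$ of exactly $k$ parents and a permutation $\pi_{ij}$ of $[s]$ for each parent $j$. The payoff is

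$$u_i(x)=\sum_{j\in\mathcal N(i)}1[x_i=\pi_{ij}(x_j)].$$

We call $\pi_{ij}(x_j)$ the *recommendation* of $j$. A best response is a most recommended action. For $s=2$, each arc asks $i$ either to copy $j$ or to oppose $j$.

For $\varepsilon\ge0$, the *constraint* of player $i$ is $u_i(x)\ge\max_a u_i(a,x_{-i})-\varepsilon$. Let $\mathcal{NE}(\mathcal G)$ be the set of joint actions that satisfy all $n$ constraints. For $\varepsilon=0$, this is the PSNE set.

Let $\mathcal H$ be the finite class of plurality games with parameters $n,k,s$. A *random game* is a uniform element of $\mathcal H$. The *row* of a player consists of its parents and their permutations. The rows of a random game are independent.

A *neighbor* of $i$ is a parent or a child of $i$. It is a *simple* neighbor if it is not both.

**Equivalence Classes.** The data depend on the game only through $\mathcal{NE}(\mathcal G)$. Corollary 8 shows that after a vanishing fraction of $\mathcal H$ is discarded, no two games have the same equilibrium set.

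**Main Assumptions.** Set $\gamma=1/(15000s)$. The constants $k_0$ (large) and $c_0>0$ (small) depend only on $s$.

- **(A1)** $k_0\le k\le n^\gamma$ and $0\le\varepsilon\le c_0\sqrt k$.
- **(A2)** At least one of the following holds: $s\ge3$, $k$ is even, or $\varepsilon\ge1$.

Assumption (A2) says that a player can have two acceptable actions. The learner knows $s,k,\varepsilon$. It does not know the noise rates, and it observes neither payoffs nor dynamics.

## 3 Learning Graphical Games

Let $Z=|\mathcal{NE}(\mathcal G)|$ and $z=Z/s^n$, and let $\mu$ be uniform on $\mathcal{NE}(\mathcal G)$. Each of the $m$ independent observations is generated in two stages.

1. As in [12, 13], draw a joint action from $\mu$ with probability $q\in(z,1]$. Otherwise, draw it uniformly from the non-equilibria.
2. Replace each action independently by a uniform action with probability $\zeta\in[0,1)$.

Define $\phi(a,b)=s\,1[a=b]-1$. For uniform $c\in[s]$,

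$$\mathbb E_c\,\phi(a,c)=0,\qquad \mathbb E_c\,\phi(a,c)\phi(c,b)=\phi(a,b).\tag{1}$$

For $i\ne j$, define the $s\times s$ matrices

$$C_{ij}(a,b)=\mathbb E_\mu[\phi(a,x_i)\phi(b,x_j)],\qquad W_{ij}(a,b)=\phi(a,\pi_{ij}(b)),$$

with $W_{ij}=0$ if $j\notin\mathcal N(i)$. The first stage is a mixture of $\mu$, with weight $(q-z)/(1-z)$, and the uniform distribution. Hence the correlations of the observations are $\rho\,C_{ij}$, where

$$\rho=(1-\zeta)^2\,\frac{q-z}{1-z}.$$

For recommendations $y\in[s]^k$, let $H_a(y)$ indicate that the number of occurrences of $a$ is within $\varepsilon$ of the largest such number. For uniform $y$, put

$$B=\sum_aH_a,\qquad \tau=\mathbb EB-1,\qquad p=\mathbb EH_a=\frac{1+\tau}{s},\qquad \beta=\frac{\mathbb E[H_a\,\phi(a,y_1)]}{p(s-1)}.$$

The learner can compute $\beta$ by summing over $O(k^s)$ count vectors.

**The Estimator.** Split the data in half. Let $\widehat C^{(1)}$ and $\widehat C^{(2)}$ be the empirical correlations of the two halves.

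*Step 1 (links).* Give each pair $\{i,j\}$ the score $\max_\sigma\sum_b\widehat C^{(1)}_{ij}(\sigma(b),b)$, where $\sigma$ ranges over permutations. Let $\widehat\sigma_{ij}$ be a maximizer and $\widehat\sigma_{ji}$ its inverse. Link the pairs whose score is at least half of the $\lceil nk/2\rceil$-th largest score.

*Step 2 (parents).* Repeatedly choose an unprocessed player $i$ with the fewest links to unprocessed players. Let $U_i$ contain the players linked to $i$, except the processed players $l$ with $i\in\widehat{\mathcal N}(l)$. For every $j\ne i$, compute

$$\widehat T_{ij}(a,b)=\sum_{l\in U_i\setminus\{j\}}\Big(\widehat C^{(2)}_{lj}\big(\widehat\sigma_{il}^{-1}(a),b\big)-\beta\,\widehat C^{(2)}_{ij}(a,b)\Big).$$

Let $\widehat{\mathcal N}(i)$ be the $k$ players $j$ with the smallest $\min_{a,b}\widehat T_{ij}(a,b)$. For these players, set $\widehat\pi_{ij}(b)=\arg\min_a\widehat T_{ij}(a,b)$. Mark $i$ as processed.

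The idea of Step 2 is that two neighbors of $i$ typically have correlation of order $\beta^2$, unless both are parents of $i$. A parent therefore accumulates a deficit of order $k\beta^2$, which is a constant.

## 4 Sufficient Samples for Game Recovery

In this section we assume (A1) and (A2) and prove that the estimator succeeds for almost every game. Constants in $O(\cdot)$ depend only on $s$, and matrix estimates are entrywise. We increase $k_0$ and decrease $c_0$ finitely many times. In particular, $n$ is large.

For a fixed joint action, the recommendations in a random game are independent and uniform. Thus $\mathbb EZ=\bar Z$, where we set

$$\bar Z=(sp)^n=(1+\tau)^n,\qquad \eta=n^{-1/6},\qquad \Lambda=n^{3/5}.$$

We use the orthogonal decomposition of a function $F$ on $[s]^L$ under the uniform measure [17, Chapter 8]:

$$F=\sum_{I\subseteq[L]}F_I,\qquad F_I(y)=\mathbb E_{y'}\Big[F(y')\prod_{l\in I}\phi(y_l,y'_l)\Big].$$

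The component $F_I$ depends only on $y_I$ and has mean zero in each of these coordinates. With $\|\cdot\|$ the $L^2$ norm, we have $\|F_I\|_\infty\le s^{|I|/2}\|F_I\|$ and $\mathbb E[F\mid y_J]=\sum_{I\subseteq J}F_I$.

**A Single Player.** We first measure the effect of a few parents on one constraint.

**Lemma 1 (Influence of the parents).** *We have $\tau\ge k^{-s}$, and $\tau$ can be made smaller than any positive constant by the choice of $k_0,c_0$. Moreover, $\beta=\Theta(k^{-1/2})$, $\operatorname{Var}B\le s\tau$, and*

$$(H_a)_{\{l\}}=p\beta\,\phi(a,y_l),\qquad B_{\{l\}}=0,\qquad \|B_{\{l,t\}}\|_\infty=O(\sqrt\tau/k).$$

*For sets $I,J$ of bounded size, $\|(H_a)_I\|_\infty=O(k^{-|I|/2})$ and*

$$\mathbb E[H_a\mid y_J]=p\Big(1+\beta\sum_{l\in J}\phi(a,y_l)+O(1/k)\Big).\tag{2}$$

*The error term vanishes if $|J|\le1$.*

*Proof.* By (A2), there is a count vector whose entries are within $2$ of $k/s$ and whose two largest entries differ by at most $\varepsilon$. By Stirling's formula, it has probability $\Theta(k^{-(s-1)/2})\ge k^{-s}$. Since $B\ge1$ always, this bounds $\tau$ from below. The centered and scaled counts converge to a Gaussian vector whose coordinates are almost surely distinct. Hence $\tau\to0$ as $k\to\infty$ and $\varepsilon/\sqrt k\to0$. Also, $\operatorname{Var}B\le\mathbb E(B-1)^2\le s\tau$.

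The functions $H_a$ and $B$ are symmetric in their $k$ arguments. For $I\neq\emptyset$, Parseval's identity therefore gives

$$\|(H_a)_I\|^2\le\tbinom{k}{|I|}^{-1},\qquad \|B_I\|^2\le s\tau\tbinom k{|I|}^{-1}.$$

The component $(H_a)_{\{l\}}$ has mean zero and is invariant under the permutations of $[s]$ that fix $a$. It is thus a multiple of $\phi(a,y_l)$, and the definition of $\beta$ gives the multiple. Summing over $a$ gives $B_{\{l\}}=0$. Equation (2) and the bound $\beta=O(k^{-1/2})$ follow.

Finally, let $S_a=\sum_l\phi(a,y_l)$. These variables sum to zero, so $\sum_aH_aS_a\ge\max_aS_a-s^2\varepsilon$. The left side has expectation $s(s-1)kp\beta$. The central limit theorem gives $\mathbb E\max_aS_a\ge\mathbb E(S_1)_+=\Omega(\sqrt k)$. For small $c_0$, we get $\beta=\Omega(k^{-1/2})$. ∎

**Pairs of Equilibria.** Next, we show that strongly overlapping pairs of equilibria are rare. The *overlap* of two joint actions is

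$$\omega(x,x')=\frac1{(s-1)|V|}\sum_{v\in V}\phi(x_v,x'_v)\in\Big[-\frac1{s-1},1\Big].$$

Lemmas 2–4 will also be used for games with $n-2$ players. Their proofs apply with the same $\eta$ and $\Lambda$.

**Lemma 2 (Second moment).** *In a random game, the following hold.*

*(a) Two fixed joint actions both satisfy a given constraint with probability $p^2+O(|\omega|+k^2/n)$.*

*(b) $\mathbb EZ^2\le\bar Z^2e^{n^{0.01}}$.*

*(c) Let $T\subseteq V$ with $|T|\le n^{1/7000}$. The expected number of pairs with $|\omega|>\eta$ that satisfy all constraints outside $T$ is at most $\bar Z^2e^{-6\Lambda}$.*

*Proof.* First draw the parents of player $t$ independently and uniformly from $V$. The true distribution is obtained by conditioning on an event of probability $1-O(k^2/n)$.

The pairs of recommendations $(y_l,y'_l)$ under $x,x'$ are now independent, with density $1+\omega\phi(y_l,y_l')$. Write $H_a=B/s+G_a$, so that $\sum_aG_a=0$. By symmetry among the actions, both joint actions satisfy constraint $t$ with probability

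$$\sum_I\omega^{|I|}\big\langle(H_{x_t})_I,(H_{x'_t})_I\big\rangle=p^2\big(1+g_0(\omega)+g_1(\omega)\phi(x_t,x'_t)\big),\tag{3}$$

where

$$g_0(\omega)=\sum_{|I|\ge2}\frac{\omega^{|I|}\|B_I\|^2}{(sp)^2},\qquad g_1(\omega)=\sum_{|I|\ge1}\frac{\omega^{|I|}\|(G_1)_I\|^2}{(s-1)p^2}.$$

Define

$$X=\frac{1+g_0+(s-1)g_1}{s},\qquad Y=\frac{(s-1)(1+g_0-g_1)}s.$$

The probability (3) is $sp^2X$ if $x_t=x_t'$, and $sp^2Y/(s-1)$ otherwise. In particular, $X(1)=1/(1+\tau)$, which gives $g_1(1)\le1$. Hence $|g_1(\omega)|\le|\omega|$. Lemma 1 gives $|g_0(\omega)|\le s\tau\omega^2$. This proves (a).

A pair with overlap $\omega$ disagrees on a fraction $d=(s-1)(1-\omega)/s$ of the players. There are $s^n\binom n{dn}(s-1)^{dn}$ such pairs. The expected number that satisfy all constraints is thus at most $\bar Z^2e^{n\Psi(\omega)}$, where

$$\Psi(\omega)=(1-d)\log\frac X{1-d}+d\log\frac Yd .$$

We claim that for every $\omega$,

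$$\Psi(\omega)\le-\tau\omega^2/4,\qquad \min(X,Y)\ge\tau/2.\tag{4}$$

*Choice of a cutoff.* Fix $K_1\ge1$ such that $\log(e(1+2s)t)\le t/2$ for all $t\ge K_1$. Fix $\omega_0\in[1/2,1)$ such that

$$4^{1-s}\arccos(\omega_0)/\pi\ge3K_1(1-\omega_0).$$

Let $(\Gamma_a,\Gamma'_a)$, $a\in[s]$, be independent pairs of standard Gaussians with correlation $\omega_0$. As $k\to\infty$ and $\varepsilon/\sqrt k\to0$, the central limit theorem gives $X(\omega_0)\to\mathbb P[\arg\max\Gamma=\arg\max\Gamma']$. The two maximizers differ if the following independent events occur:

- $\Gamma_1-\Gamma_2$ and $\Gamma_1'-\Gamma_2'$ have opposite signs;
- $\Gamma_1+\Gamma_2$ and $\Gamma_1'+\Gamma_2'$ are positive;
- all other coordinates are negative.

Together they have probability at least $4^{1-s}\arccos(\omega_0)/\pi$. We may therefore assume

$$X(\omega_0)\le1-2K_1(1-\omega_0),\qquad X(1)\ge1-K_1(1-\omega_0).\tag{5}$$

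*The case $|\omega|\le\omega_0$.* We have $g_1(\omega_0)\le X(\omega_0)\le\omega_0^2$. Since $g_1$ has nonnegative coefficients, $|g_1(\omega)|\le\omega_0|\omega|$. Using $X+Y=1+g_0$ and Pinsker's inequality for Bernoulli distributions, we obtain for small $\tau$

$$\Psi=\log(1+g_0)-\mathrm{KL}\Big(d\,\Big\|\,\frac Y{1+g_0}\Big)\le s\tau\omega^2-\frac12\Big(\omega-\frac{g_1}{1+g_0}\Big)^2\le\Big(s\tau-\frac{(1-\omega_0)^2}8\Big)\omega^2.$$

Since $\omega\ge-1/(s-1)$, we also have $X,Y\ge(1-\omega_0-s\tau)/s$. Both parts of (4) follow for small $\tau$.

*The case $\omega\ge\omega_0$.* Put $u=1-X$. The function $X$ is convex on $[0,1]$, so (5) gives

$$u\ge1-X(1)+K_1(1-\omega)\ge\tau/2+K_1d.$$

Hence $Y=u+g_0$ lies in $[\tau/2,(1+2s)u]$. Also $X\ge1/s$. By $\log t\le t-1$ and the choice of $K_1$,

$$\Psi\le-u+d\log\frac{e(1+2s)u}{d}\le-\frac u2\le-\frac\tau4 .$$

*The case $\omega<-\omega_0$.* This occurs only for $s=2$. Then $g_0$ is even and $g_1$ is odd. Negating $\omega$ exchanges $X$ with $Y$ and $d$ with $1-d$, so the previous case applies. This proves (4).

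There are at most $n+1$ overlap values, and returning to the true distribution of the parents costs a factor $e^{O(k^2)}$. This proves (b). By (4), each probability (3) is at least $\tau/(2s^2)$. The expectation in (c) is therefore at most

$$\bar Z^2(n+1)\,e^{O(k^2)}(2s^2/\tau)^{|T|}e^{-\tau\eta^2n/4}.$$

Since $\tau\eta^2n\ge n^{2/3-s\gamma}\ge n^{0.66}$, this proves (c). ∎

**Local Independence.** We now turn small overlaps into independence of all but boundedly many coordinates.

A distribution $\nu$ on $[s]^V$ is *$t$-diffuse* if two independent draws have $|\omega|>\eta$ with probability at most $e^{-t}$. Consider a list of players $v_1,\dots,v_L$, possibly with repetitions. We call its positions *slots*. Let $f$ be the density of $(x_{v_1},\dots,x_{v_L})$ under $\nu$, relative to the uniform measure on $[s]^L$.

For $E\subseteq[L]$, let $f^E=\sum_{I\subseteq E}f_I$. Under $f^E$, the slots in $E$ keep their joint distribution, and the other slots are independent and uniform. We call $f$ *tame* if

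$$\|f-f^E\|_\infty\le n^{-1/100}\quad\text{for some }E\text{ with }|E|\le2600.$$

**Lemma 3 (Random slots).** *Let $\nu$ be $\sqrt n$-diffuse and $L\le n^{1/7000}$. If $v_1,\dots,v_L$ are independent and uniform, then $f$ is tame with probability $1-O(n^{-4})$.*

*Proof.* Put $\lambda=n^{-1/48}$ and

$$\operatorname{Tail}(f)=\sum_{|I|>65}s^{|I|/2}\|f_I\|.$$

A *$t$-chain* is a sequence $I_1,\dots,I_{40}$ of sets of size at most $65$ such that each $I_r$ has $\|f_{I_r}\|>t$ and contains a slot outside the earlier sets.

Suppose that $\operatorname{Tail}(f)\le1/n$ and that there is no $\lambda$-chain. Building a chain greedily, we stop with a union $E$ of size at most $2600$. Every $I\not\subseteq E$ of size at most $65$ then has $\|f_I\|\le\lambda$. Thus $f$ is tame, because

$$\|f-f^E\|_\infty\le1/n+(L+1)^{65}s^{33}\lambda\le n^{-1/100}.$$

It remains to bound the probabilities that these two conditions fail. By (1),

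$$f_I(y)=\mathbb E_\nu\prod_{l\in I}\phi(y_l,x_{v_l}),\qquad\|f_I\|^2=\mathbb E_{\nu\otimes\nu}\prod_{l\in I}\phi(x_{v_l},x'_{v_l}).\tag{6}$$

Averaging over the slots and using $e^{-\sqrt n}\le\eta^L$ gives

$$\mathbb E\|f_I\|^2=\mathbb E_{\nu\otimes\nu}\big((s-1)\omega\big)^{|I|}\le2(s\eta)^{|I|}.\tag{7}$$

Hence $\mathbb E\operatorname{Tail}(f)\le\sqrt2\sum_{r>65}(Ls\sqrt\eta)^r=O(n^{-5})$. The tail exceeds $1/n$ with probability $O(n^{-4})$.

Now fix a candidate chain, and condition on the players in the slots of $I_1\cup\dots\cup I_{r-1}$. At least one slot of $I_r$ is still random. By (6), the conditional expectation of $\|f_{I_r}\|^2$ is at most $s^{65}\,\mathbb E_{\nu\otimes\nu}|\omega|=O(\eta)$. Markov's inequality and a union bound give

$$\mathbb P[f\text{ has a }(\lambda/4)\text{-chain}]\le\big((L+1)^{65}\,O(\eta/\lambda^2)\big)^{40}=O(n^{-4}).\tag{8}$$

Every $\lambda$-chain is a $(\lambda/4)$-chain, so the lemma follows. ∎

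We will need the same conclusion when some slots hold the very players whose constraints have been deleted. Such slots are not independent of $\nu$.

**Lemma 4 (Deleted constraints).** *Let $M\le L\le n^{1/7000}$. Let $\mathcal G'$ be a random game, and let $v_1,\dots,v_L$ be uniform and independent of each other and of $\mathcal G'$. Let $\nu$ be uniform on the joint actions that satisfy all constraints outside $T=\{v_1,\dots,v_M\}$. The probability that $\nu$ exists and is $\Lambda$-diffuse, but $f$ is not tame, is $O(n^{-4})$.*

*Proof.* Let $\nu'$ be uniform on $\mathcal{NE}(\mathcal G')$, with slot density $f'$. Let $D$ be the event that $\nu'$ exists and is $\sqrt n$-diffuse. The slots are independent of $\nu'$, so (7) and (8) apply to $f'$ on $D$. We transfer these bounds to $f$.

Let $\mathcal F$ record the slots and the rows outside $T$. Condition on a value of $\mathcal F$ for which $\nu$ is $\Lambda$-diffuse. The rows in $T$ remain independent and random. Put

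$$R=p^{-|T|}\,\nu(\text{all constraints in }T\text{ hold}),$$

and interpret $Rf'$ as zero if $R=0$. A fixed joint action satisfies each constraint with probability $p$. By (6), $\mathbb E[Rf'_I\mid\mathcal F]=f_I$.

Let $P_t(x,x')$ be the probability that both $x$ and $x'$ satisfy constraint $t$. By Lemma 2(a),

$$\begin{aligned}\mathbb E\big[\|Rf'_I-f_I\|^2\mid\mathcal F\big]&=\mathbb E_{\nu\otimes\nu}\Big[\Big(\prod_{t\in T}\frac{P_t}{p^2}-1\Big)\prod_{l\in I}\phi(x_{v_l},x'_{v_l})\Big]\\&\le s^{|I|}\,O\big(L\eta+s^{2L}e^{-\Lambda}\big)=s^{|I|}\,O(n^{-1/7}).\end{aligned}\tag{9}$$

The case $I=\emptyset$ gives $\mathbb E[(R-1)^2\mid\mathcal F]=O(n^{-1/7})$. Also, $R\ge e^{-\sqrt n}$ implies $D$, because $\nu'$ is $\nu$ conditioned on an event of probability $Rp^{|T|}$.

For the tail, the Jensen and Cauchy–Schwarz inequalities give

$$\|f_I\|\le\mathbb E\big[R\|f'_I\|\mid\mathcal F\big]\le\Big(2\,\mathbb E\big[1_D\|f'_I\|^2\mid\mathcal F\big]\Big)^{1/2}+s^{|I|/2}e^{-\sqrt n}.$$

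Averaging over $\mathcal F$ and applying (7), we obtain

$$\mathbb E\big[1[\nu\text{ is }\Lambda\text{-diffuse}]\,\|f_I\|\big]\le3(s\eta)^{|I|/2}.$$

As in Lemma 3, the probability that $\nu$ is $\Lambda$-diffuse and $\operatorname{Tail}(f)>1/n$ is $O(n^{-4})$.

For the chains, suppose that $\nu$ is $\Lambda$-diffuse and $f$ has a $\lambda$-chain. Since $n^{-1/7}/\lambda^2\to0$, (9) shows that with conditional probability at least $1/2$, we have $1/2\le R\le2$ and $\|Rf'_I\|>\lambda/2$ for all $40$ sets of the chain. Then $D$ holds and $f'$ has a $(\lambda/4)$-chain. By (8), the supposed event has probability $O(n^{-4})$. ∎

**Number of Equilibria.** To obtain diffuseness from Lemma 2(c), we need a lower bound on $Z$.

**Lemma 5 (Number of equilibria).** *With probability $1-O(n^{-1/5})$, we have $\bar Ze^{-\Lambda}\le Z\le n\bar Z$.*

*Proof.* The upper bound is Markov's inequality. For the lower bound, let

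$$F=\max\{-\Lambda,\min\{0,\log(Z/\bar Z)\}\}.$$

Let $F^{(t)}$ be its value after row $t$ is resampled, and put $\Sigma=\sum_t\mathbb E[(F-F^{(t)})_+^2\mid\mathcal G]$. We always have $\Sigma\le n\Lambda^2$.

Apply Lemma 2(c) with $T=\{t\}$ for every $t$. Outside an event $\mathcal B$ of probability at most $e^{-2\Lambda}$, each of these pair counts is at most $\bar Z^2e^{-3\Lambda}$. We claim that $\Sigma\le K_2n$ outside $\mathcal B$, for a constant $K_2\geq 1$.

This is trivial if $F=-\Lambda$. Otherwise, the uniform distribution on the solutions of all constraints except $t$ is $\Lambda$-diffuse. Condition it on the most likely value of $x_t$, which has probability at least $1/s$. The result is $\sqrt n$-diffuse.

The new parents of $t$ are independent uniform slots conditioned on an event of probability at least $1/2$. By Lemma 3, their density is tame with probability $1-O(n^{-4})$. In that case, (2) shows that the new constraint holds with conditional probability at least

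$$p-O(k^{-1/2})-n^{-1/100}\ge1/(2s).$$

The new game then has at least $Z/(2s^2)$ equilibria. Thus $\Sigma\le n(\log^2(2s^2)+O(n^{-4}\Lambda^2))$, which proves the claim.

The Efron–Stein inequality [6, Theorem 3.1] states that a function $h$ of independent rows satisfies $\operatorname{Var}h\le\sum_t\mathbb E(h-h^{(t)})_+^2$. It gives $\operatorname{Var}F=O(n)$.

To locate $\mathbb EF$, we apply the same inequality to an exponential, as in [2]. Let $h=e^{\theta F}$ with $\theta=(4K_2n)^{-1/2}$. Since $e^{-\Lambda}\le h^2\le1$,

$$\operatorname{Var}h\le\theta^2\,\mathbb E[h^2\Sigma]\le\tfrac14\mathbb Eh^2+\theta^2n\Lambda^2e^{-2\Lambda}\le\tfrac12\mathbb Eh^2.$$

The Paley–Zygmund inequality gives $\mathbb P[h\ge\mathbb Eh/2]\ge1/8$. Together with Lemma 2(b), it also gives $\mathbb P[Z\ge\bar Z/2]\ge e^{-n^{0.01}}/4$, and hence $\mathbb Eh\ge e^{-n^{0.01}}/8$.

Therefore $F\ge-O(n^{0.51})$ with probability at least $1/8$. By Chebyshev's inequality, $\mathbb EF\ge-O(n^{0.51})$. A second application gives $\mathbb P[F=-\Lambda]=O(n/\Lambda^2)=O(n^{-1/5})$. ∎

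**Correlations.** We can now compute the correlations of all pairs of players. For a simple neighbor $l$ of $i$, let $\sigma_{il}=\pi_{il}$ if $l$ is a parent, and $\sigma_{il}=\pi_{li}^{-1}$ if $l$ is a child. For $j\notin\{i,l\}$, define

$$\Delta_{ijl}(a,b)=C_{lj}(\sigma_{il}^{-1}(a),b)-\beta C_{ij}(a,b)=\mathbb E_\mu\Big[\big(\phi(a,\sigma_{il}(x_l))-\beta\phi(a,x_i)\big)\phi(b,x_j)\Big].$$

**Lemma 6 (Correlations of all pairs).** *With probability $1-O(n^{-1/5})$, a random game satisfies the bounds of Lemma 5 and the following.*

*(a) Each player has at most $k\log n$ children and at most one non-simple neighbor. Any two players have at most two common neighbors.*

*(b) For all $i\ne j$, we have $C_{ij}=\beta(W_{ij}+W_{ji}^{\mathsf T})+O(1/k)$.*

*(c) For all $i\ne j$, all but $O(1)$ simple neighbors $l\ne j$ of $i$ satisfy*

$$\Delta_{ijl}=-1[l\in\mathcal N(i)]\,\beta^2W_{ij}+O\big(\sqrt\tau/k+k^{-3/2}\big).$$

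*Proof.* The number of children of a player is binomial with mean $k$, so a Chernoff bound gives the first part of (a). Any $r$ given arcs are all present with probability at most $(k/(n-1))^r$. A violation of the other parts requires four arcs on three players or six arcs on five players. This has probability $O(k^6/n)$.

*Deleting the constraints around a pair.* Fix $i\neq j$ and put $V'=V\setminus\{i,j\}$. Let $T\subseteq V'$ be the children of $i$ or $j$, and let $M=|T|$. Delete the constraints of $T\cup\{i,j\}$. The remaining constraints involve only $V'$. Let $\nu$ be uniform on their solutions in $[s]^{V'}$.

Create one slot for each member of $T$, which we call the *owner slot* of its row. Create one further slot for each occurrence of a parent from $V'$ in a deleted row.

Condition on which arcs join $i$ and $j$, and on the numbers of players in $V'$ that are children of $i$ only, of $j$ only, and of both. We need only consider values allowed by (a), for which there are $L\le n^{1/7000}$ slots. Given this information, $\nu$ and the slots have the distribution in Lemma 4 on $V'$, conditioned on two requirements: the owners are distinct, and the slots within each row hold distinct players. These requirements have probability at least $1/2$.

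On the event of Lemma 5, the support of $\nu$ has at least $\bar Ze^{-\Lambda}/s^2$ elements. By Lemma 2(c), it contains at most $\bar Z^2e^{-4\Lambda}$ pairs with $|\omega|>\eta$, except with probability $O(e^{-\Lambda})$. When both bounds hold, $\nu$ is $\Lambda$-diffuse. By Lemma 4 and a union bound, we may assume that the slot density $f$ is tame for every pair $\{i,j\}$. This costs an additional probability $O(n^{-2})$. The rest of the proof is deterministic.

*Restoring the constraints.* Under $\mu$, the distribution of $x_i,x_j$ and the slots arises as follows. Draw $x_i,x_j$ uniformly, draw the slots independently of them from $f$, and condition on the $M+2$ deleted constraints. We first perform this conditioning with $f^E$ in place of $f$. Let $Q$ denote this modified distribution before conditioning.

Call a deleted row *special* if it belongs to $i$, to $j$ or to a common child, or if it has a slot in $E$. There are $O(1)$ special rows. Add their owner slots, where they have one, to $E$, keeping $Q$ unchanged. Let $\Xi$ consist of $x_i,x_j$ and the values of the slots in $E$.

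Given $\Xi$, the deleted constraints are independent under $Q$. A non-special row has one fixed recommendation, while its other recommendations and its owner's action are uniform. By (2), its constraint holds with probability exactly $p$. A special row has a fixed action and $O(1)$ fixed recommendations, so (2) applies directly. Thus

$$Q(\text{all deleted constraints hold}\mid\Xi)=p^{M+2}\Big(1+\beta W_{ij}(x_i,x_j)+\beta W_{ji}(x_j,x_i)+D_1+D_2+O(1/k)\Big).\tag{10}$$

Here $D_1,D_2=O(\beta)$, the term $D_1$ does not depend on $x_j$, and $D_2$ does not depend on $x_i$.

The conditioning event therefore has probability $p^{M+2}(1+O(\beta))$. The same calculation applies when all slots are independent and uniform. Since $\|f-f^E\|_\infty\le n^{-1/100}$, the true and modified conditional distributions are within total variation distance $O(n^{-1/100})=O(k^{-2})$. It suffices to prove (b) and (c) for the modified one.

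*Proof of (b).* Multiply (10) by $\phi(a,x_i)\phi(b,x_j)$ and average under $Q$. The terms $1,D_1,D_2$ vanish. By (1), the two remaining main terms give $\beta W_{ij}(a,b)+\beta W_{ji}(b,a)$. Normalizing by $1+O(\beta)$ changes the result by $O(1/k)$.

*Proof of (c) for children.* Let $l$ be a simple child of $i$ whose row is not special. Given $\Xi$ and the constraints, (2) shows that $\sigma_{il}(x_l)$ has distribution $(1+\beta\phi(\cdot,x_i))/s$. The conditional mean of $\phi(a,\sigma_{il}(x_l))$ is therefore exactly $\beta\phi(a,x_i)$. Hence $\Delta_{ijl}$ vanishes under the modified distribution.

*Proof of (c) for parents.* Let $l\ne j$ be a simple parent of $i$ whose slot in row $i$ is outside $E$. Write $y$ for the recommendations to $i$. Let $J$ index the $O(1)$ recommendations fixed by $\Xi$, which include that of $j$ if $j\in\mathcal N(i)$. For $t\in J$, put

$$\psi(x_i,y_t)=p^{-1}\,\mathbb E_{y_l}\big[\phi(a,y_l)\,(H_{x_i})_{\{l,t\}}\big]=O(1/k).$$

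By Lemma 1,

$$\mathbb E\big[\phi(a,y_l)H_{x_i}\mid y_J\big]=p\Big(\beta\phi(a,x_i)+\sum_{t\in J}\psi(x_i,y_t)+O(k^{-3/2})\Big).$$

Divide by (2). Given $\Xi$ and the constraints, the mean of $\phi(a,y_l)-\beta\phi(a,x_i)$ is

$$\sum_{t\in J}\Big(\psi(x_i,y_t)-\beta^2\phi(a,x_i)\phi(x_i,y_t)\Big)+O(k^{-3/2}).\tag{11}$$

We multiply (11) by $\phi(b,x_j)$ and average over $\Xi$. The expression is $O(1/k)$. By (10), averaging under $Q$ instead of the conditional distribution costs $O(k^{-3/2})$.

Under $Q$, the terms with $t\ne j$ vanish, because $x_j$ is independent of them. A term with $t=j$ occurs exactly when $j\in\mathcal N(i)$. In its first part, averaging over $x_i$ replaces $H_{x_i}$ by $B/s$, which gives $O(\sqrt\tau/k)$ by Lemma 1. Its second part gives $-\beta^2W_{ij}(a,b)$ by (1). ∎

**Sufficient Samples for Game Recovery.** Let $\mathcal H^*\subseteq\mathcal H$ be the games that satisfy the conclusions of Lemma 6. It remains to control the sampling error.

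**Theorem 7 (Sufficient samples for game recovery).** *For every $s\ge2$, there are constants $k_0,c_0,K>0$ such that the following holds under (A1) and (A2). The set $\mathcal H^*$ contains a $1-O(n^{-1/5})$ fraction of $\mathcal H$. Let $\mathcal G\in\mathcal H^*$, $q\in(z,1]$, $\zeta\in[0,1)$ and $\delta\in(0,1)$. If*

$$m\ge\frac{Kk}{\rho^2}\log\frac n\delta,$$

*then, with probability at least $1-\delta$, the estimator of Section 3 returns every parent set and every permutation of $\mathcal G$ correctly, using $O(n^2m)$ arithmetic operations.*

For games in $\mathcal H^*$, we have $z\le np^n\le n(3/4)^n$. Thus $\rho$ is bounded away from zero for large $n$ whenever $q>0$ and $\zeta<1$ are constants.

*Proof.* The size of $\mathcal H^*$ is given by Lemma 6.

*Step 1.* By Hoeffding's inequality, Lemma 6(b) and $\beta=\Theta(k^{-1/2})$, with probability at least $1-\delta/2$ every entry of

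$$\widehat C_{ij}^{(1)}-\rho\beta(W_{ij}+W_{ji}^{\mathsf T})$$

has absolute value at most $\rho\beta/100$, for all $i\ne j$. Assume this event.

For simple neighbors, $(W_{ij}+W_{ji}^{\mathsf T})(a,b)=\phi(a,\sigma_{ij}(b))$. Any other permutation differs from $\sigma_{ij}$ in at least two places. Hence $\widehat\sigma_{ij}=\sigma_{ij}$, and the score is within $s\rho\beta/100$ of $s(s-1)\rho\beta$. Non-neighbors score at most $s\rho\beta/100$.

There are at most $n/2$ pairs of non-simple neighbors and at least $nk-n$ pairs of simple neighbors. So the $\lceil nk/2\rceil$-th largest score lies in the range of the simple pairs. Step 1 therefore links all simple neighbors and no non-neighbors.

*Step 2.* Condition on the first half of the data. This fixes the processing order. It also fixes the sets $U_i$ that arise when all earlier parent sets are correct. We analyze these fixed sets.

Any $r$ players span at most $kr$ links. The chosen player $i$ thus has at most $2k$ links to unprocessed players. Every processed member of $U_i$ is a parent of $i$, so $|U_i|\le3k$. Moreover, $U_i\setminus\{j\}$ contains at least $k-2$ simple parents of $i$.

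Lemma 6(c) applies to all but $O(1)$ terms of $\widehat T_{ij}$. By Lemma 6(b), each remaining term has mean $O(\rho k^{-1/2})$. With $\kappa=k\beta^2=\Theta(1)$, we get

$$\mathbb E\widehat T_{ij}=-\rho\kappa W_{ij}+\rho\,O(\sqrt\tau+k^{-1/2}).$$

Choose $k_0,c_0$ so that the error is at most $\rho\kappa/6$.

Each entry of $\widehat T_{ij}$ averages independent copies of

$$\xi=\phi(b,x_j)\sum_{l\in U_i\setminus\{j\}}\big(\phi(a,\widehat\sigma_{il}(x_l))-\beta\phi(a,x_i)\big),$$

where $x$ is an observation. We have $|\xi|=O(k)$. By Lemma 6(a), each member of $U_i$ has at most two neighbors in $U_i$. Lemma 6(b) then gives

$$\mathbb E\xi^2=O\Big(k+k^2\beta^2+\sum_{l\ne l'\in U_i}\|C_{ll'}\|_\infty\Big)=O(k).$$

By Bernstein's inequality, an entry deviates from its mean by more than $\rho\kappa/6$ with probability at most $2e^{-\Omega(m\rho^2/k)}$. Take a union bound over at most $s^2n^2$ entries. With probability at least $1-\delta/2$, every $\widehat T_{ij}$ is within $\rho\kappa/3$ of $-\rho\kappa W_{ij}$.

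For a non-parent $j$, all entries are then at least $-\rho\kappa/3$. For a parent, the entries with $a=\pi_{ij}(b)$ are at most $-2\rho\kappa/3$, and the others are positive. Row $i$ is thus recovered whenever the earlier rows were. Induction along the processing order recovers all rows.

The correlations take $O(n^2m)$ operations. The remaining work takes $O(n^2(k+\log n))$. ∎

**Corollary 8 (Identifiability).** *Under (A1) and (A2), distinct games in $\mathcal H^*$ have distinct equilibrium sets.*

*Proof.* Two games with the same equilibrium set generate the same data distribution. Apply Theorem 7 with $q=1$, $\zeta=0$ and $\delta=1/4$. The estimator returns each of the two games with probability at least $3/4$, so they are equal. ∎

## 5 Necessary Samples for Game Recovery

In this section we show that the order $k\log n$ is optimal, even for the weaker task of recovering the equilibrium set. We then show that (A2) cannot be dropped. If a game has no equilibria, we take its observations to be uniform.

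**Theorem 9 (Necessary samples).** *Assume (A1) and (A2), and let $\mathcal G$ be a random game. If*

$$m\le k\log_s\frac{n-1}k,$$

*then every method outputs $\mathcal{NE}(\mathcal G)$ with probability $O(n^{-1/5})$. This holds at all noise rates, including zero noise.*

*Proof.* By Corollary 8, the games in $\mathcal H^*$ have distinct correct answers. Summing over the $s^{nm}$ datasets $S$, we obtain

$$\sum_{\mathcal G\in\mathcal H^*}\mathbb P[\text{success}\mid\mathcal G]\le\sum_S\sum_{\mathcal G\in\mathcal H^*}\mathbb P[\text{the output on }S\text{ is }\mathcal{NE}(\mathcal G)]\le s^{nm}.$$

On the other hand,

$$|\mathcal H|=\binom{n-1}k^n(s!)^{kn}\ge\Big(\frac{n-1}k\Big)^{kn}2^{kn}.\tag{12}$$

The success probability is therefore at most $2^{-kn}+\mathbb P[\mathcal G\notin\mathcal H^*]=O(n^{-1/5})$. ∎

**Theorem 10 (Games without ties).** *Assume (A1), and suppose that (A2) fails, so that $s=2$, $k$ is odd and $\varepsilon<1$. Even when given the entire set $\mathcal{NE}(\mathcal G)$, every method recovers a random game $\mathcal G$ with probability $O(1/(k\log n))$.*

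*Proof.* Exactly one action is acceptable for each vector of recommendations. Hence $p=1/2$ and $\mathbb EZ=1$. Let $r=\lfloor k\log_2((n-1)/k)\rfloor$. Markov's inequality gives $\mathbb P[Z>r]\le1/r$.

At most $(2^n+1)^r\le2^{nr+1}$ sets of joint actions have size at most $r$. The counting argument of Theorem 9, applied to these sets, together with (12) bounds the success probability by $1/r+2^{1-kn}$. ∎

## 6 Concluding Remarks

In the range (A1), a random plurality game can be recovered from its equilibria exactly when players can have more than one acceptable action. In that case, $\Theta(k\log n)$ observations are necessary and sufficient at constant noise rates. The output includes the best responses away from equilibrium, so it also determines the equilibria after any intervention that fixes the actions of some players.

The constants $k_0$ and $1/\gamma$ in our proof are very large. We have not treated small in-degrees, dense graphs, unequal weights, undirected games or non-uniform equilibrium selection. We also do not know the optimal dependence on $\rho$.

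## References

[1] D. Achlioptas and C. Moore. Random $k$-SAT: two moments suffice to cross a sharp threshold. *SIAM Journal on Computing*, 2006.

[2] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1994.

[3] B. Amiet, A. Collevecchio, M. Scarsini and Z. Zhong. Pure Nash equilibria and best-response dynamics in random games. *Mathematics of Operations Research*, 2021.

[4] V. Bapst and A. Coja-Oghlan. Harnessing the Bethe free energy. *Random Structures & Algorithms*, 2016.

[5] J. Bento and A. Montanari. Which graphical models are difficult to learn? *NIPS*, 2009.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] A. Coja-Oghlan, T. Kapetanopoulos and N. Müller. The replica symmetric phase of random constraint satisfaction problems. arXiv:1802.09311, 2018.

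[8] A. Coja-Oghlan and W. Perkins. Belief propagation on replica symmetric random factor graph models. arXiv:1603.08191, 2016.

[9] W. Feng, X. Yang, Y. Yu and Y. Zhang. Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487, 2025.

[10] A. Ghoshal and J. Honorio. Learning graphical games from behavioral data: sufficient and necessary conditions. arXiv:1703.01218, 2017.

[11] A. Ghoshal and J. Honorio. Learning sparse polymatrix games in polynomial time and sample complexity. arXiv:1706.05648, 2017.

[12] J. Honorio. On the sample complexity of learning graphical games. arXiv:1601.07243, 2016.

[13] J. Honorio and L. Ortiz. Learning the structure and parameters of large-population graphical games from behavioral data. *Journal of Machine Learning Research*, 2015.

[14] M. Irfan and L. Ortiz. On influence, stable behavior, and the most influential individuals in networks: a game-theoretic approach. *Artificial Intelligence*, 2014.

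[15] M. Kearns, M. Littman and S. Singh. Graphical models for game theory. *UAI*, 2001.

[16] S. M. Kuva, O. Kinouchi and N. Caticha. Learning a spin glass: determining Hamiltonians from metastable states. arXiv:cond-mat/9712177, 1997.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. *STOC*, 2021.

[19] G. Rebane and J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.
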